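# The Minimax Regret of Every Matroid

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for learning under a matroid constraint are usually stated through the number of items $N$ and the rank $K$, and are known to be tight only for special matroids. We determine the minimax regret, up to universal constants, for *each* matroid and *each* horizon $T$ in two models: assortment selection under multinomial logit (MNL) choice, and semi-bandits. Both answers depend only on the minimum-norm point $a$ of the base polytope. With $z_i=1-a_i$ and $T\ge N\log(eN)$, the MNL regret has order
$$\sqrt{T\Big(1+\sum_i z_i^2\log(e/z_i)\Big)},$$
and a truncated sum covers shorter horizons. A polynomial-time policy attains this rate with no bound on the preference weights. For semi-bandits, the rate is an explicit sum over items, the same for stochastic and adversarial losses.

## 1 Introduction

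A matroid bandit asks a learner to choose an independent set of items in every round, with feedback only on the chosen items. In the semi-bandit model, the value of a set is a sum. In the MNL-bandit it is a ratio, because the offered products compete for one customer. Matroids express shelf capacities, nested category quotas, compatibility with display slots, and spanning trees.

The worst constraints are well understood. For the MNL-bandit, Agrawal et al. (2019) obtain regret $\tilde O(\sqrt{NT}+N)$ under totally unimodular constraints, assuming that no product is more attractive than leaving. Saha and Gaillard (2024) relax that assumption for capacity constraints, with a bound that depends on the largest weight. For semi-bandits, Kveton et al. (2014) analyze matroids, and Audibert et al. (2014) show that $\sqrt{NKT}$ is the optimal rate over all action sets.

Much less is known about a *given* constraint. Chen and Wang (2018) prove an $\Omega(\min\{T,\sqrt{NT}\})$ bound for the MNL-bandit with capacity $K\le N/4$, while the unconstrained problem has regret $\Theta(\sqrt T)$ (Chen et al., 2018). Chen and Wang leave open the behavior in between and the need for logarithmic factors, even for a single capacity. For semi-bandits, Zimmert et al. (2019) give optimal rates for uniform matroids. To our knowledge, neither model has a characterization for general matroids, even up to logarithms.

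This paper gives one for both models. The relevant quantity is how often each item must be left out when the items are offered as evenly as the matroid allows.

### 1.1 Contributions

- **Assortments.** We determine the MNL minimax regret for every matroid and horizon (Theorem 1).
- **Semi-bandits.** We do the same for stochastic and adversarial semi-bandits (Theorem 2).
- **Algorithm.** We turn the revenue ratio into a sequence of additive problems. These are solved by a greedy rule with a separate starting time, horizon and confidence level for each item.
- **Lower bound.** One product prior certifies optimality in both models.

### 1.2 Outline

Section 2 defines the models and the load profile. Section 3 gives the method and the theorems, and Section 4 evaluates the rates on examples. Sections 5 and 6 discuss scope and conclude. Full proofs of the theorems are in the Appendix.

## 2 Matroid Bandit Setting

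Let $M$ be a known loopless matroid on $[N]$, $N\ge2$, with rank function $\rho$ and rank $K$. We write $c(S)=\sum_{i\in S}c_i$. The symbols $\lesssim$ and $\asymp$ hide universal constants. The horizon $T$ is known.

### 2.1 Models and Regret

In the **MNL-bandit**, items have known revenues $r_i\in[0,1]$ and unknown weights $v_i\ge0$. In round $t$ the learner offers an independent set $S_t$. The customer buys $i\in S_t$ with probability $v_i/(1+v(S_t))$ and otherwise buys nothing. The learner sees the choice and earns its revenue $Y_t$, whose mean is $R(S_t)$, where
$$R(S)=\frac{\sum_{i\in S}r_iv_i}{1+v(S)}.$$
Let $\eta^\star$ be the maximum of $R$ over independent sets. We define
$$\mathrm{Reg}^{\rm MNL}(M,T)=\sup_r\ \inf_{\text{policy}}\ \sup_v\ \mathbb E\sum_{t\le T}\big(\eta^\star-R(S_t)\big).$$

In the **semi-bandit**, the learner picks a basis $S_t$, pays $\ell_t(S_t)$, and sees $\ell_{t,i}\in[0,1]$ for $i\in S_t$. Regret is measured against the fixed basis of least expected total loss. We write $\mathrm{Reg}^{\rm adv}$ for the minimax regret over fixed loss sequences, and $\mathrm{Reg}^{\rm sto}$ for that over independent Bernoulli losses with fixed means. Averaging gives $\mathrm{Reg}^{\rm sto}\le\mathrm{Reg}^{\rm adv}$.

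### 2.2 Loads and the Critical Radius

**Definition (Load Profile).** The *load* vector $a$ is the point of minimum Euclidean norm in the base polytope of $M$. Put $z_i=1-a_i$ and $L_i=\log(e/z_i)\in[1,\infty]$. An item is *low* if $a_i\le1/2$ and *high* otherwise. Set
$$(\pi_i,\kappa_i)=\begin{cases}(a_i,\ 1/a_i)&i\text{ low},\\ (z_i,\ L_i)&i\text{ high}.\end{cases}$$

**Definition (Critical Radius).**
$$H(\lambda)=\sum_{i:\,z_i>\lambda}z_i^2L_i,\qquad \lambda_T=\min\{\lambda\ge T^{-1/2}:H(\lambda)\le T\lambda^2\}.$$

A *prefix* is a set $\{i:a_i\le\theta\}$, and a *layer* is a maximal set of items of equal load. The layers form the principal partition of $M$. By Fujishige (1980), every prefix $F$ satisfies $a(F)=\rho(F)$.

Hence every load is a positive fraction with denominator at most $N$. Also, for prefixes $F'\subseteq F$, the restriction of $a$ to $F\setminus F'$ lies in the base polytope of the minor $(M|F)/F'$.

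**Proposition 1 (Load Comparison).** *Let $c_i\ge0$ depend only on $a_i$.*

*(i) If $c$ is non-increasing in the load, then $c(S)\le\sum_ic_ia_i$ for every independent $S$.*

*(ii) Let $c$ be non-decreasing in the load, let $F$ be a prefix, and let $G$ be a maximum-weight basis of $M|F$ for weights $q\ge0$. Then*
$$\sum_{i\in F\setminus G}c_iq_i\le\sum_{i\in F}c_iq_iz_i .$$
*With $q\equiv1$, this applies to every basis of $M|F$.*

*Proof.* In (i), $c$ is a nonnegative combination of indicators of prefixes $F$, and $|S\cap F|\le\rho(F)=a(F)$.

In (ii), it likewise suffices to treat the indicator of $F\setminus F'$ for a prefix $F'\subseteq F$. Let $Q$ be a maximum-weight basis of $(M|F)/F'$. The set $(G\cap F')\cup Q$ is independent, so optimality of $G$ gives
$$q(G\setminus F')\ge q(Q)\ge\sum_{i\in F\setminus F'}a_iq_i.$$
Subtract both sides from $q(F\setminus F')$. ∎

### 2.3 Limitations of Existing Approaches

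- *Optimism with a common confidence level* pays for estimating every item, including those that are almost never worth omitting.
- *Threshold search* (Chen et al., 2018) avoids that cost, but it needs every revenue-ordered set to be feasible.
- *Solving each layer separately* can incur linear regret, since an optimal basis need not span the prefixes.

**Example (Size and Rank Do Not Suffice).** Let $N=D^2$ with $D\ge2$, and let $K=N-D$. The uniform matroid has $H(0)=\log(eD)$. A matroid with $D$ mutually exclusive pairs and no other restriction has the same size and rank, but $H(0)\asymp D$. By Theorem 1, their long-horizon MNL regrets have orders $\sqrt{T\log N}$ and $N^{1/4}\sqrt T$.

## 3 Method

### 3.1 From Ratios to Sums

Fixing a target value makes a ratio objective additive (Dinkelbach, 1967; see Rusmevichientong et al., 2010, for assortments). For $\eta\in(0,1]$, let
$$w_i=v_i(r_i-\eta)_+/\eta,\qquad S^\eta=\{i\in S:r_i>\eta\}.$$
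Then
$$R(S^\eta)-\eta=\frac{\eta\,(w(S)-1)}{1+v(S^\eta)}.\tag{1}$$

To obtain item-level feedback, we thin the epochs of Agrawal et al. (2019). An *epoch* for a basis $S$ offers $S^\eta$ repeatedly. The learner *marks* each purchase of $i$ with probability $r_i-\eta$ and each non-purchase with probability $\eta$. The epoch ends at the first marked non-purchase. Let $X_i$ indicate that it contained a marked purchase of $i$.

**Proposition 2 (Shortfall Bound).** *Let $p_i=w_i/(1+w_i)$, and let $P$ be the maximum of $p(S)$ over bases. In an epoch for $S$, each $X_i$ with $i\in S$ is Bernoulli$(p_i)$. If $\eta\le\eta^\star$, the expected sum of $(\eta-R(S^\eta))_+$ over the epoch is at most $12(P-p(S))/(1+P)$.*

*Proof.* Marked purchases of $i$ and marked non-purchases have probabilities in the ratio $w_i:1$, which gives the law of $X_i$. The mean epoch length is $(1+v(S^\eta))/\eta$. By (1), the expected sum is therefore $(1-w(S))_+$, and we may assume $w(S)<1$.

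Let $S^\star$ be a greedy basis for $w$, and hence for $p$. Since $\eta\le\eta^\star$, we have $\sum_{i\in S^\star}\min(1,w_i)\ge1$. The sorted weights of a greedy basis dominate those of any other basis, and $\min(1,w_i)$ is a non-decreasing, 4-Lipschitz function of $p_i$. So $1-w(S)\le4(P-p(S))$, which settles $P\le2$. If $P>2$, then $P-p(S)\ge P-1\ge(1+P)/3$. ∎

### 3.2 Algorithms and Complexity

The first algorithm solves the additive problem. As in MOSS (Audibert and Bubeck, 2009), its confidence level falls as observations accumulate.

**Algorithm 1: Load-guided optimism** (horizon $m$, radius $\lambda$)

For each item with $z_i>\lambda$, put $m_i=2ma_i$ and $U_{i,0}=1$. After $n\ge1$ observations with mean $\hat p_{i,n}$, its index is
$$U_{i,n}=\min\Big\{1,\big(\sqrt{\hat p_{i,n}}+2s_{i,n}\big)^2\Big\},\qquad s_{i,n}^2=\frac{L_i}{m_i}\max\Big\{1,\Big(\frac{m_i}n\Big)^{3/2}\Big\}.$$
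In round $t=1,\dots,m$:

1. Activate the prefix $F_t=\{i:z_i>\lambda\sqrt{m/t}\}$.
2. Find a basis $G_t$ of $M|F_t$ of maximum total index.
3. Draw a fresh random basis $B_t$ with $\Pr(i\in B_t)=a_i$.
4. Play $S_t=G_t\cup(B_t\setminus F_t)$ and record all observations.

Because $a(F_t)=\rho(F_t)$, the set $B_t\cap F_t$ spans $F_t$ almost surely. Thus $S_t$ is a basis.

The second algorithm searches for the target, in the spirit of Chen et al. (2018). Round $T$ up to $4^J$, which does not increase $\lambda_T$. Let $A=C_0\lambda_T\sqrt T\ge1$ for a large universal constant $C_0$.

**Algorithm 2: Target search**

A *run* at $(\eta,m)$ starts a fresh copy of Algorithm 1 with horizon $m$ and radius $\lambda_T\sqrt{T/m}$, and executes each of its rounds as an epoch at target $\eta$. If $\eta\le0$, it offers nothing instead. The run *aborts* once its cumulative deficit $\sum(\eta-Y_t)$ exceeds $5A\sqrt m$. It *succeeds* if it serves $m$ customers without aborting.

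Set $u=1$. In stage $j=0,\dots,J$, with $\delta_j=A2^{-j}$ and $k_j=2(J-j)+1$:

1. Test the target $u-\delta_j$ by making up to $k_j$ runs with $m=4^j$.
2. As soon as a run succeeds, move to the next stage.
3. If all $k_j$ runs abort, the test *fails*. Set $u\leftarrow u-\delta_j$ and return to step 1.

**Computational complexity.** Given an independence oracle, the loads and their decomposition into bases can be computed in polynomial time (Fujishige, 1980; Cunningham, 1984). Each epoch then needs one random draw, one sort and at most $N$ oracle calls.

### 3.3 Minimax Regret for Assortments

**Theorem 1 (MNL Regret of a Matroid).** *For every loopless matroid $M$ on $N\ge2$ items and every $T\ge1$,*
$$\mathrm{Reg}^{\rm MNL}(M,T)\asymp T\lambda_T .$$
*Algorithm 2 attains the upper bound for all $v\ge0$. The lower bound holds already for $v\in[0,1]^N$.*

*Proof sketch.* Algorithm 1 has additive regret $O(\lambda mP+H(\lambda)/\lambda)$. The main point is that overestimating an item is costly only if the optimal basis omits it, and Proposition 1(ii) converts that condition into a factor $z_i$. Proposition 2 removes the dependence on $P$, and the target search loses only a constant factor. The lower bound perturbs all items independently, around weights that decrease with the load. See Appendices A1 and A2.

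**Remark 3.1 (Long horizons).** Every positive $z_i$ is at least $1/N$, so $H(0)\le H(\lambda)+\lambda^2N\log(eN)$. Also $T\lambda_T^2\le1+H(0)$. For $T\ge N\log(eN)$, the regret therefore has order $\sqrt{T(1+H(0))}$.

**Remark 3.2 (Geometry).** The norm $\|z\|_2$ is the Euclidean distance from the all-ones vector to the independence polytope. Within a factor $\sqrt{\log(eN)}$, the long-horizon regret is $\sqrt T$ times one plus this distance.

### 3.4 Minimax Regret for Semi-Bandits

**Theorem 2 (Semi-Bandit Regret of a Matroid).** *For every loopless matroid $M$ and every $T\ge1$,*
$$\mathrm{Reg}^{\rm sto}(M,T)\asymp\mathrm{Reg}^{\rm adv}(M,T)\asymp\sum_i\pi_i\min\{T,\sqrt{T\kappa_i}\}.$$

*Proof sketch.* The lower bound uses the same prior as Theorem 1. For the upper bound, we center the hybrid regularizer of Zimmert et al. (2019) at $a$ and tune it item by item. Proposition 1 then bounds both the penalty and the stability term. See Appendices A2 and A3.

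## 4 Applications

The MNL rates in the first two examples are for $T\ge N\log(eN)$.

**Nested quotas.** Suppose category $c$ has $n_c$ products and quota $1\le k_c\le n_c$, and the shelf holds $K\le\sum_ck_c$ products. The load in category $c$ is $a_c=\min(k_c/n_c,\theta)$, where $\theta$ makes the loads sum to $K$. The regret has order
$$\sqrt{T\Big(1+\sum_cn_c(1-a_c)^2\log\frac e{1-a_c}\Big)}.$$

**General constraints.** Since $z_iL_i\le1$ and $\sum_iz_i=N-K$, we have $(N-K)^2/N\le H(0)\le N-K$. So every matroid has MNL regret $O(\sqrt{(N-K+1)T})$. For large $N$, the rate $\sqrt{NT}$ is tight exactly when a basis omits a constant fraction of the items.

**A single capacity.** For the uniform matroid with $z=1-K/N>0$, the rate is $\sqrt T+z\min\{T,\sqrt{NT\log(e/z)}\}$ at every horizon. This special case covers the questions of Chen and Wang (2018).

**Spanning trees.** Join a complete graph on $V\ge4$ vertices to a cycle of length $n$ at one vertex. The loads are $2/V$ on the clique and $1-1/n$ on the cycle. For $T\ge V+\log n$, the semi-bandit regret has order $(V^{3/2}+\sqrt{\log n})\sqrt T$. The general bound $\sqrt{NKT}$ exceeds $n\sqrt T$.

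## 5 Discussion

### 5.1 Limitations

The constants are not optimized. Theorem 1 takes the worst case over revenues, so a particular revenue vector may be easier. Neither theorem gives gap-dependent rates.

### 5.2 Extensions

The target search in Algorithm 2 uses no matroid structure. The remaining arguments rely on Proposition 1, so matchings and knapsack constraints are not covered. Finding the corresponding invariant for those families is open.

## 6 Conclusion

One polynomial-time computable vector determines the minimax regret of a matroid in both models. Semi-bandit regret adds up the difficulty of the items. MNL regret combines it in a Euclidean norm, because all offered items share one customer.

## References

- Agrawal, Avadhanula, Goyal and Zeevi (2019). MNL-Bandit: A dynamic learning approach to assortment selection. *Operations Research*.
- Audibert and Bubeck (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
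- Audibert, Bubeck and Lugosi (2014). Regret in online combinatorial optimization. *Mathematics of Operations Research*.
- Calinescu, Chekuri, Pál and Vondrák (2007). Maximizing a submodular set function subject to a matroid constraint. *IPCO*.
- Chen and Wang (2018). A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters*.
- Chen, Wang and Zhou (2018). An optimal policy for dynamic assortment planning under uncapacitated multinomial logit models. arXiv:1805.04785.
- Cunningham (1984). Testing membership in matroid polyhedra. *Journal of Combinatorial Theory B*.
- Dinkelbach (1967). On nonlinear fractional programming. *Management Science*.
- Fujishige (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*.
- Kveton, Wen, Ashkan, Eydgahi and Eriksson (2014). Matroid bandits: Fast combinatorial optimization with learning. *UAI*.
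- Rusmevichientong, Shen and Shmoys (2010). Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research*.
- Saha and Gaillard (2024). Stop relying on no-choice and do not repeat the moves. arXiv:2402.18917.
- Soto (2013). Matroid secretary problem in the random-assignment model. *SIAM Journal on Computing*.
- Zimmert, Luo and Wei (2019). Beating stochastic and adversarial semi-bandits optimally and simultaneously. *ICML*.

## A1 Proof of the Upper Bound in Theorem 1

### Problem Formulation

Suppose that, given the past, each item played by Algorithm 1 returns a Bernoulli$(p_i)$ observation. Different items may be dependent within a round. The successive observations of one item are then i.i.d., and we extend them to an infinite sequence.

**Lemma 1 (Index Errors).** *Fix an item with $z_i>\lambda$, and drop its subscript except in $m_i$. Then*
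$$\mathbb E\sup_n(p-U_n)_+\lesssim z\sqrt{p/m_i}.\tag{2}$$
*Moreover, there are $e_n\ge0$ such that, for all $n\ge1$,*
$$(U_n-p)_+\le6\sqrt p\,s_n+18\min(1,s_n^2)+e_n,\qquad\sum_n\mathbb Ee_n\lesssim z\big(\sqrt{pm_i}+1\big).\tag{3}$$

*Proof.* Apply Chernoff's method with Doob's inequality to the reverse martingale $\hat p_n$. Since $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$, for either sign and all $k,x>0$,
$$\Pr\big(\exists n\ge k:\ \pm(\sqrt{\hat p_n}-\sqrt p)\ge x\big)\le e^{-kx^2}.\tag{4}$$

We have $(p-U_n)_+\le2\sqrt p\,\xi_n$, where $\xi_n=(\sqrt p-\sqrt{\hat p_n}-2s_n)_+$. Let block $0$ be $n>m_i/2$, and let block $j\ge1$ be $m_i2^{-j-1}<n\le m_i2^{-j}$. On block $j$, $s_n^2\ge L2^{3j/2}/m_i$. By (4), the supremum of $\xi_n$ over that block exceeds $x$ with probability at most
$$\exp\big(-2L2^{j/2}-m_i2^{-j-1}x^2\big).$$
Integrating in $x$ and summing in $j$ gives $\mathbb E\sup_n\xi_n\lesssim e^{-L}/\sqrt{m_i}$. This proves (2).

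Next put $\zeta_n=(\sqrt{\hat p_n}-\sqrt p-s_n)_+$. Then $U_n\le\min\{1,(\sqrt p+3s_n+\zeta_n)^2\}$, so the first part of (3) holds with $e_n=2\sqrt p\,\zeta_n+2\zeta_n^2$. By (4),
$$\mathbb Ee_n\le2e^{-ns_n^2}\big(\sqrt{p/n}+1/n\big).$$
Here $ns_n^2=Lg$ with $g=\max\{n/m_i,\sqrt{m_i/n}\}\ge1$. Since $Lg\ge L+g-1$,
$$e^{-ns_n^2}\le ze^{-g}\le z\min\{n/m_i,\ m_i^2/n^2\}.$$
Summing over $n$ proves (3). ∎

**Lemma 2 (Additive Regret).** *Algorithm 1 satisfies*
$$\mathbb E\sum_{t\le m}(P-p(S_t))\lesssim W:=\lambda mP+H(\lambda)/\lambda.$$

*Proof.* The claim is trivial for $\lambda\ge1$, so let $\lambda<1$. Put $F=F_m=\{i:z_i>\lambda\}$. An item of $F$ is active exactly when $t>t_i:=m\lambda^2/z_i^2$. Call it *crowded* if $z_i>1/8$. The crowded items form a prefix, have $L_i<4$, and number at most $64H(\lambda)$.

By AM–GM, $\sum_ia_ip_i\le P$, and $z_i>\lambda$ on $F$,
$$\sum_{i\in F}z_i\big(\sqrt{p_iL_im_i}+1\big)\lesssim W.\tag{5}$$

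Let $G_t^\star$ be the greedy basis of $M|F_t$ for $p$, under one fixed tie-breaking order, and let $Z_t=F_t\setminus G_t^\star$. An item of $F_t$ lies in $Z_t$ exactly when the preceding items of $F_t$ span it. Hence $Z_t$ increases with $t$.

**Step 1: inactive items.** For an optimal basis $S^\star$,
$$P\le p(G_t^\star)+\sum_{i\in S^\star\setminus F_t}(a_i+z_i)p_i\le p(G_t^\star)+\mathbb E\,p(B_t\setminus F_t)+\lambda\sqrt{m/t}\,P.$$
The last terms sum to at most $2\lambda mP$. It remains to bound $p(G_t^\star)-p(G_t)$. Since $G_t$ maximizes the current indices $U_i$,
$$p(G_t^\star)-p(G_t)\le\sum_{i\in G_t^\star}(p_i-U_i)_++\sum_{i\in G_t\cap Z_t}(U_i-p_i)_+.\tag{6}$$

**Step 2: underestimates.** By (2), item $i$ adds $O(\lambda p_i+z_i^2/(\lambda ma_i))$ to the expectation of the first sum. Proposition 1(i) gives $\sum_{i\in G_t^\star}z_i^2/a_i\le\sum_{i\in F}z_i^2$. The total over $t$ is $O(W)$.

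**Step 3: late overestimates.** Say that $(i,n)$ is *charged* if $i$ appears in the second sum of (6) in a round that it enters with $n$ observations. Each pair is charged at most once. By (3) and (5), the terms $e_n$ total $O(W)$ in expectation.

If a charged pair has $n>m_i$, then $a_i<1/2$, so $i$ is crowded. The other two terms of (3) are then $O(\lambda p_i+1/(\lambda ma_i))$. By Proposition 1(i), the sum of $1/a_i$ over the crowded items of $G_t$ is at most $64H(\lambda)$. These pairs therefore cost $O(W)$. From now on, $n\le m_i$.

**Step 4: the terms $\sqrt{p_i}\,s_{i,n}$.** Only items of $Z_m$ are charged, and $\sum_{1\le n\le m_i}s_{i,n}\le4\sqrt{L_im_i}$. By (5), it suffices to show
$$\sum_{i\in Z_m}\sqrt{p_iL_im_i}\lesssim\sum_{i\in F}z_i\sqrt{p_iL_im_i}.$$
For crowded items, use $1<8z_i$. The others have $m\le m_i\le2m$. For them, apply Proposition 1(ii) with $c_i=\sqrt{L_i}\,\mathbf 1\{z_i\le1/8\}$ and $q_i=\sqrt{p_i}$, noting that $G_m^\star$ is also greedy for $q$.

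What remains is the sum over charged pairs of $d_{i,n}=\min(1,s_{i,n}^2)$, where $d_{i,0}=1$.

**Step 5: crowded items.** Put $\nu=a_it_i/4$. The pairs with $n\ge\nu$ contribute $O(\sqrt{m_i/\nu})=O(1/\lambda)$.

A pair with $n<\nu$ can be charged only if $i$ has fewer than $\nu$ observations at activation. That count is Binomial$(\lfloor t_i\rfloor,a_i)$. For $\nu>1$, its mean is at least $3\nu$ and its variance is at most $4\nu$, so Chebyshev's inequality bounds the probability by $1/\nu$. For $\nu\le1$, there is only one such pair. In both cases these pairs cost at most $2$ in expectation.

The crowded items therefore contribute $O(H(\lambda)/\lambda)$.

**Step 6: the other items.** For these, $d_{i,n}\lesssim L_i\sqrt m\,(n+1)^{-3/2}$. Fix $n$, and put
$$t=4(n+1),\qquad t'=\min(t,m),\qquad h_n=\sum_{i\in F_{t'}}z_iL_i.$$
If $(i,n)$ is charged by round $t'$, then $i\in Z_{t'}$. If it is charged later, then $i$ was omitted in more than $3t/4$ of the first $t$ rounds. So one of the following holds:

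- (a) $i\in Z_{t'}$;
- (b) $t<m$, and $i\in F_s\setminus G_s$ in at least $t/4$ rounds $s\le t$;
- (c) $t<m$, and $i\notin B_s$ in at least $t/2$ rounds $s\le t$.

Proposition 1(ii) gives $L(Z_{t'})\le h_n$ and $L(F_s\setminus G_s)\le h_n$ for all $s\le t'$. On every sample path, the items of types (a) and (b) thus have total $L$-weight at most $5h_n$. Their cost over all $n$ is at most a constant times
$$\sqrt m\sum_{n\ge0}\frac{h_n}{(n+1)^{3/2}}=\sqrt m\sum_{i\in F}z_iL_i\sum_{n+1>t_i/4}(n+1)^{-3/2}\lesssim\sum_{i\in F}z_iL_i\sqrt{\frac m{t_i}}=\frac{H(\lambda)}\lambda.$$

Event (c) has probability at most $(4z_i)^{t/2}\le8z_i2^{-t/2}$. Since $d_{i,n}\le1$, its total cost is $O(\sum_{i\in F}z_i)=O(W)$. ∎

### Main Argument

**Step 1: one run.** Let $0<\eta\le\eta^\star$, and imagine that a run continues for all $m$ customers. They occupy at most $m$ epochs. With $\lambda=\lambda_T\sqrt{T/m}$, both $\lambda m$ and $H(\lambda)/\lambda$ are at most $\lambda_T\sqrt{Tm}$. Write $R_t$ for the mean revenue of the set offered to customer $t$. For $C_0$ large enough, Proposition 2 and Lemma 2 give
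$$\mathbb E\sum_{t\le m}(\eta-R_t)_+\le A\sqrt m.$$

By Markov's inequality, this sum exceeds $4A\sqrt m$ with probability at most $1/4$. By Doob's inequality, the martingale $\sum(R_t-Y_t)$ ever exceeds $A\sqrt m$ with probability at most $1/4$. So the run aborts with probability at most $1/2$. For $\eta\le0$ it never aborts.

Now let $\eta=\eta^\star+x\delta_j$ in stage $j$, with $x>5$. Success requires $\sum(Y_t-R_t)\ge(x-5)A\sqrt m$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-2(x-5)^2}$. All these bounds hold conditionally on earlier runs.

**Step 2: false failures.** Let the procedure continue to the end of stage $J$, which takes at least $T$ customers. Call a failed test *false* if its target is at most $\eta^\star$. A test at such a target fails with probability at most $2^{-k_j}$, and otherwise ends the stage. So stage $j$ has at most $2^{1-k_j}=4^{j-J}$ false failures in expectation.

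Only false failures increase $(\eta^\star-u)_+$, each by at most $\delta_j$. The final, smallest value $u_\infty$ therefore satisfies
$$\mathbb E(\eta^\star-u_\infty)_+\le\sum_j\delta_j4^{j-J}\le2A/\sqrt T.$$

**Step 3: the number of tests.** Let $u_j$ be the value of $u$ when stage $j$ begins. Given $u_j$, the targets of that stage lie on a grid of spacing $\delta_j$. A union bound over this grid and the $k_j$ runs, using Step 1, gives $\mathbb E(u_{j+1}-\eta^\star)_+\lesssim k_j\delta_j$. Also $u_0-\eta^\star\le\delta_0$.

Stage $j$ has at most $(u_j-\eta^\star)_+/\delta_j$ failures that are not false. In expectation it thus has $O(k_j)$ tests and $O(k_j^2)$ runs.

**Step 4: regret.** Any run in stage $j$, even one cut off by the horizon, satisfies
$$\sum(u-Y_t)\le4^j\delta_j+5A2^j+1\le7A2^j.$$
Consequently,
$$\mathbb E\sum_{t\le T}(\eta^\star-Y_t)\lesssim T\,\mathbb E(\eta^\star-u_\infty)_++A\sum_{j\le J}k_j^22^j\lesssim A\sqrt T\asymp T\lambda_T.\qquad∎$$

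## A2 Proof of the Lower Bounds

We use the correlation gap of Calinescu et al. (2007). If $x$ lies in a matroid's independence polytope and a random set contains each $i$ independently with probability $x_i$, then its expected rank is at least $(1-1/e)\sum_ix_i$. Soto (2013) also analyzes random weights layer by layer, for the matroid secretary problem.

**Lemma 3 (Product Prior).** *Let $w_i\ge0$ be a non-increasing function of the load. Consider a feedback model with parameters $\mu_i\in[w_i/2,3w_i/2]$ in which the learner plays independent sets. Suppose that changing $\mu_i$ alone by $\delta$ changes the law of one round's feedback by KL divergence at most $3\delta^2/w_i$ if $i$ is played, and not at all otherwise. Then for every policy there is a $\mu$ with*
$$\mathbb E\sum_{t\le T}\Big(\max_S\mu(S)-\mu(S_t)\Big)\gtrsim\sum_i\pi_i\min\{Tw_i,\sqrt{Tw_i\kappa_i}\}.$$

*Proof.* Let $\beta=1/96$ and $\varepsilon_i=\beta\min\{w_i,\sqrt{w_i\kappa_i/T}\}$, with $\varepsilon_i=0$ if $w_i=0$. Draw independent $b_i\sim\mathrm{Bernoulli}(\pi_i)$. Set $\mu_i=w_i\pm\varepsilon_i(b_i-\pi_i)$, with the plus sign for low items and the minus sign for high items.

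**Step 1: the optimum.** Each layer $F\setminus F'$ carries the minor $(M|F)/F'$, and bases of these minors combine to a basis of $M$. Consider a layer of size $n$ with common values $a,w,\varepsilon,\pi$, and let $E$ be its set of items with $b_i=1$.

If the layer is low, its minor has rank $n\pi$. Its best basis has weight $naw+\varepsilon(\mathrm{rank}(E)-n\pi^2)$.

If the layer is high, pass to complements of bases. The dual minor has rank $n\pi$, and its base polytope contains the constant vector $\pi$. The same formula holds with the dual rank, up to the mean-zero term $-\varepsilon\sum_i(b_i-\pi)$.

In both cases the correlation gap applies. Since $1-1/e-\pi\ge1/8$,
$$\mathbb E\max_S\mu(S)\ge\sum_ia_iw_i+\frac18\sum_i\varepsilon_i\pi_i.\tag{7}$$

**Step 2: the learner's gain on one item.** Let $\tau$ be uniform on $[T]$ and $x_i=\Pr(i\in S_\tau)$. Write $\mathbb E\mu(S_\tau)=\sum_i(w_ix_i+g_i)$. If $\varepsilon_i\pi_i=0$, then $g_i=0$. Otherwise, let $\mathbb P^b$ be the law of the history given $b_i=b$, and let $x^b=\mathbb P^b(i\in S_\tau)$. Then
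$$g_i=\pm\varepsilon_i\pi_i(1-\pi_i)(x^1-x^0).$$
The chain rule and joint convexity of KL give $\mathrm{KL}(\mathbb P^b\|\mathbb P^{1-b})\le3\beta^2\kappa_ix^b$.

For a low item, Pinsker's inequality and $(1-\pi_i)x^0\le x_i$ give
$$g_i\le\beta\varepsilon_i\sqrt{3a_ix_i/2}\le\beta\varepsilon_i(a_i+x_i).$$

For a high item, put $y^b=1-x^b$ and $s=\beta L_i$. The variational formula for KL gives $sy^1\le3\beta^2L_i+y^0(e^s-1)$. Moreover,
$$(e^s-1-s)/s\le e^s-1\le\beta e^{L_i}=e\beta/z_i.$$
Hence $y^1-y^0\le3\beta+e\beta y^0/z_i$. Since $(1-z_i)y^0\le1-x_i$,
$$g_i\le3\beta\varepsilon_i(z_i+1-x_i).$$

**Step 3: interaction between layers.** Step 2 bounds $\mathbb E\mu(S_\tau)$ by an affine function of $x$. Its coefficients are $w_i+\beta\varepsilon_i$ on low items and $w_i-3\beta\varepsilon_i$ on high items.

These coefficients are nonnegative and non-increasing in the load. Indeed, $\varepsilon_i$ is non-increasing on low items, and $\varepsilon_i/w_i$ is non-decreasing on high items with $w_i>0$. By Proposition 1(i), replacing $x$ by $a$ can only increase the bound. Therefore
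$$\mathbb E\mu(S_\tau)\le\sum_ia_iw_i+6\beta\sum_i\varepsilon_i\pi_i.$$
Together with (7), this shows that the average regret under the prior is at least $\frac T{16}\sum_i\varepsilon_i\pi_i$. ∎

**Lower bound in Theorem 2.** Take $w\equiv1/2$ and independent losses with means $1-\mu_i\in[1/4,3/4]$. The one-round divergence is at most $16\delta^2/3\le3\delta^2/w_i$. All bases have the same size, so Lemma 3 gives the claim. ∎

**Lower bound in Theorem 1.** We first check the divergence condition for $v=\mu$. Changing $v_i$ to $v_i'=v_i+\delta$ leaves the conditional law of the other choices unchanged. With $c=1+v(S\setminus\{i\})\ge1$, the $\chi^2$ bound on the divergence is
$$\frac{c\,\delta^2}{(c+v_i)^2v_i'}\le\frac{\delta^2}{v_i'}\le\frac{2\delta^2}{w_i}.\tag{8}$$

Take $r\equiv1$ and any $w$ as in Lemma 3 with $\sum_ia_iw_i=1/2$. By Proposition 1(i), $v(S)\le3/4$ for every independent $S$, including singletons. The function $V/(1+V)$ has slope at least $1/4$ on $[0,1]$. So the MNL regret is at least a quarter of the additive regret in Lemma 3.

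*Case $\lambda:=\lambda_T>T^{-1/2}$.* Minimality of $\lambda$ gives
$$\sum_{z_i>\lambda}z_i^2L_i\le T\lambda^2\le\sum_{z_i\ge\lambda}z_i^2L_i.$$
Let $\theta_i=1$ if $z_i>\lambda$ and $\theta_i=0$ if $z_i<\lambda$. On items with $z_i=\lambda$, choose a common $\theta_i\in[0,1]$ so that the numbers $T_i=\theta_iz_i^2L_i/\lambda^2$ sum to $T$.

Set $w_i=T_i/(2Ta_i)$. Then $\sum_ia_iw_i=1/2$, and $w$ is non-increasing in the load because $z^2\log(e/z)$ increases on $[0,1]$. Using $\pi_i\ge a_iz_i$ and $\kappa_i\ge L_i/(2a_i)$,
$$\pi_i\min\{Tw_i,\sqrt{Tw_i\kappa_i}\}\ge\frac{z_i}2\min\{T_i,\sqrt{T_iL_i}\}\ge\frac{\lambda T_i}2.$$
Summing gives regret $\Omega(T\lambda_T)$.

*Case $\lambda_T=T^{-1/2}$.* If $K=1$, then $w\equiv1/2$ gives $\Omega(\sqrt T)$. Otherwise some pair, say $\{1,2\}$, is independent, and we use a two-point argument as in Chen et al. (2018).

Let $r_1=1$, $r_2=1/3$, $v_2=1$ and $v_1=(1\pm\delta)/2$ with $\delta\le1/4$. All other weights are zero. Sets without item 1 earn at most $1/6$, while $R(\{1\})\ge3/11$. Also
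$$R(\{1\})-R(\{1,2\})=\frac{R(\{1\})-1/3}{2+v_1},$$
which has sign $\pm$ and magnitude of order $\delta$. So offering item 2 costs $\Omega(\delta)$ under the plus sign, and omitting it costs $\Omega(\delta)$ under the minus sign.

By the first inequality in (8), the two histories have divergence $O(T\delta^2)$. Take $\delta$ to be a small constant times $T^{-1/2}$. Pinsker's inequality then gives regret $\Omega(\sqrt T)$ under one of the signs. ∎

## A3 Proof of the Upper Bound in Theorem 2

Put $c_i=\min\{T,\sqrt{T\kappa_i}\}$ and $\Phi=\sum_ic_i\pi_i$. For $x$ in the base polytope, let $y_i(x)=x_i$ on low items and $y_i(x)=1-x_i$ on high items. As a function of the load, $c_i$ is non-increasing on low items and non-decreasing on high items. The two parts of Proposition 1 therefore give
$$\sum_ic_iy_i(x)\le\Phi.\tag{9}$$

**Step 1: the policy.** Call $i$ *ignored* if $\kappa_i>T$, and then set $\varphi_i=0$ and $\hat\ell_{t,i}=0$. For the other items, put $\gamma_i=\sqrt{L_i/T}$ and
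$$\varphi_i(x)=\sqrt T\,\frac{(\sqrt x-\sqrt{a_i})^2}{\sqrt{a_i}}+\frac{\mathbf 1\{i\text{ high}\}}{\gamma_i}\Big((1-x)\log\frac{1-x}{z_i}-(1-x)+z_i\Big).$$
Write $\varphi=\sum_i\varphi_i\ge0$.

Let $x_t$ minimize $\varphi(x)+\sum_{s<t}\langle\hat\ell_s,x\rangle$ over the base polytope. Play a random basis with marginals $x_t$, and set $\hat\ell_{t,i}=\ell_{t,i}\mathbf 1\{i\in S_t\}/x_{t,i}$ for items that are not ignored. The infinite boundary slopes of $\varphi$ and the feasibility of $a$ ensure that these $x_{t,i}$ are positive and that $\varphi$ is differentiable at $x_t$.

By first-order optimality, the objective at any feasible $x$ exceeds its minimum by at least the Bregman divergence $D_\varphi(x,x_t)$. Telescoping gives, for the indicator $x^\star$ of any basis,
$$\sum_t\langle\hat\ell_t,x_t-x^\star\rangle\le\varphi(x^\star)+\sum_{t,i}\sigma_{t,i},\qquad\sigma_{t,i}=\sup_{u\in[0,1]}\big\{\hat\ell_{t,i}(x_{t,i}-u)-D_{\varphi_i}(u,x_{t,i})\big\}.$$

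**Step 2: ignored items and penalty.** An ignored item has $c_i=T$ and adds at most $\sum_t(y_i(x_t)+y_i(x^\star))$ to the regret. For any other item, evaluating at $0$ and $1$ gives $\varphi_i(x_i^\star)\lesssim c_i(\pi_i+y_i(x^\star))$. By (9), both contributions total $O(\Phi)$.

**Step 3: stability.** Fix an item that is not ignored, and write $x=x_{t,i}$. The first part of $\varphi_i$ has divergence $\sqrt T(\sqrt u-\sqrt x)^2/\sqrt x$. Since $x-u\le2\sqrt x(\sqrt x-\sqrt u)$, we get $\sigma_{t,i}\le x^{3/2}\hat\ell_{t,i}^2/\sqrt T$, whose conditional mean is at most $\sqrt{x/T}$. There are three cases.

- If $i$ is low, then $\sqrt{x/T}\le c_i(a_i+x)/T$.
- If $i$ is high and $x<1/2$, then $\sqrt{x/T}\le2c_i(1-x)/T$.
- If $i$ is high and $x\ge1/2$, then $\hat\ell_{t,i}\le2$ and $\gamma_i\le1$. The entropy part of $\varphi_i$ gives
$$\sigma_{t,i}\le(1-x)\frac{e^{2\gamma_i}-1-2\gamma_i}{\gamma_i}\le5\gamma_i(1-x)=\frac{5c_i(1-x)}T.$$

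In every case the conditional mean of $\sigma_{t,i}$ is $O(c_i(\pi_i+y_i(x_t))/T)$. By (9), the sum over $i$ and $t$ is $O(\Phi)$. The estimates are unbiased on items that are not ignored, so the expected regret is $O(\Phi)$. ∎
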